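# The cost of removing the closures from generic factorizations of polynomial matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dmytryshyn, Dopico and Van Dooren wrote the set of complex $m\times n$ polynomial matrices of degree at most $d$ and normal rank at most $r<\min\{m,n\}$ as a union of $rd+1$ classes. Each class is the closure of a set of products $L(\lambda)R(\lambda)$ with prescribed column and row degrees, described by $r(d+2)$ coefficient vectors. We study how many coefficient vectors are needed to represent a whole class without closures, when the inner dimension and the degree bounds are arbitrary but fixed. For $m,n\ge r(d+1)$, two explicit matrices in one class force at least $(r-1)\lfloor d/2\rfloor$ additional vectors, while $rd/2+O(d\log(d+1))$ additional vectors suffice for every class. Thus, for fixed even $d$ and $r\to\infty$, the optimal worst-case ratio tends to $3/2-1/(d+2)$. For the same sizes, we also bound from both sides the number of degree patterns needed to cover all the classes with a given overhead. In particular, when $r=d$ is large, the least relative overhead attainable with $rd+1$ patterns has order $1/\log d$. The main tool is a combinatorial criterion, valid over any field, for one degree pattern to contain another. It is necessary for arbitrary patterns, and also sufficient when each pair of degree bounds adds up to $d$.

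**Keywords:** polynomial matrix, factorization, normal rank, minimal bases, genericity, lower bounds

**AMS subject classifications:** 15A22, 15A23, 15A54

## 1. Introduction

Every constant $m\times n$ matrix of rank at most $r$ is the product of an $m\times r$ and an $r\times n$ matrix. So, one shape for the factors serves generic and degenerate matrices alike. For polynomial matrices, the shape of a factorization $P(\lambda)=L(\lambda)R(\lambda)$ also includes a degree bound for each column of $L(\lambda)$ and each row of $R(\lambda)$. We call a list of such bounds a *format*. The total number of coefficient vectors that it allows in the two factors is its *length*.

Dmytryshyn, Dopico and Van Dooren [5] found $rd+1$ formats of length $r(d+2)$ that suffice generically in $\mathbb C[\lambda]^{m\times n}_{d,r}$, the set of polynomial matrices of degree at most $d$ and normal rank at most $r<\min\{m,n\}$. If $\mathcal C_0,\dots,\mathcal C_{rd}$ are the corresponding sets of products, their result reads
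$$\mathbb C[\lambda]^{m\times n}_{d,r}=\overline{\mathcal C_0}\cup\dots\cup\overline{\mathcal C_{rd}}. \tag{1}$$
Moreover, the *classes* $\overline{\mathcal C_a}$ are the closures of the generic orbits identified in [4]. Recently, Das, Dmytryshyn, Dopico and Gulliksson [2] built a low rank approximation algorithm on (1).

For pencils, the closures in (1) are unnecessary, as shown by De Terán, Dopico and Landsberg [3]. For $d=r=2$, a $3\times3$ matrix in [5, Example 4.15] shows that they are needed. To our knowledge, the published obstructions are examples of this kind, and they concern only the particular formats of [5]. They leave open whether the closures could be removed cheaply, by raising the degrees slightly, adding a few columns and rows, or distributing the degrees differently.

This paper shows that no such repair is cheap, and finds the asymptotically best one. Assume that $m,n\ge r(d+1)$. We prove in Theorem 4.2 that every format containing the class with $a=r\lfloor d/2\rfloor$ has length at least
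$$r(d+2)+(r-1)\lfloor d/2\rfloor .$$
In the other direction, Theorem 4.5 provides, for each class, a format that contains it and has length at most
$$r(d+2)+rd/2+3(d+2)\log_2(2d+2).$$
Hence, for even $d$ and large $r$, removing the closures multiplies the length asymptotically by $3/2-1/(d+2)$ in the worst class. The two obvious repairs are not optimal. For large even $d$ and $r$, keeping the inner dimension equal to $r$ costs a factor close to $1+\ln 2$ in the middle class, and keeping the degrees of [5] costs a factor close to $2$ (Proposition 4.9). A lower bound of the same order holds already for $m,n\ge2r$, among formats whose pairs of degree bounds add up to at least $d$ (Proposition 4.8).

One might instead use more formats, or formats that ignore the division into classes. With no overhead, $\binom{d+r}{r}$ formats suffice [5]. Theorem 5.2 bounds from both sides the number needed with a relative overhead $\varepsilon$, again for $m,n\ge r(d+1)$. Both bounds are fixed powers of this binomial coefficient, with $d$ and $r$ truncated at constant multiples of $1/\varepsilon$. As a consequence, for large $r=d$, the best overhead achievable with $rd+1$ formats has order $1/\log d$.

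These results rest on a study of inclusions between formats. We associate with each format a direct sum of rank one Hankel matrices, and show that an inclusion splits both formats into two parts that satisfy opposite dominance conditions. This gives an exact criterion when all pairs of degree bounds add up to $d$ (Theorem 3.4). For arbitrary formats, it gives one inequality for each monotone homogeneous function of two variables (Theorem 3.2).

Several ingredients have precedents. The use of two opposite echelon forms in Lemma 3.1 comes from the slice rank arguments of Sawin and Tao [10] and Gowers [7]. The one-sided construction in Lemma 3.3 is a form of the weighted dominance condition known from feedback simulation [8] and Kronecker modules [11]. Our test functions are the homogeneous versions of the quasi-concave functions of interpolation theory [1]. Section 5 uses the standard bracketing of monotone sequences and the Gilbert–Varshamov argument.

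Section 2 fixes the notation and states the results that we quote. Section 3 treats inclusions between formats. Section 4 contains the bounds for a single class, and Section 5 those for coverings by several formats. Section 6 collects conclusions and open problems.

## 2. Preliminaries

We use $\mathbb F$ in statements valid over any field. The integers $d$ and $r$ are positive, and
$$D:=d+2,\qquad \kappa:=1+\lfloor\log_2(d+1)\rfloor .$$
The $j$th column and the $j$th row of a matrix $M$ are $M_{*j}$ and $M_{j*}$. Rank means normal rank, the zero polynomial has degree $-\infty$, and closures refer to the Euclidean topology on the coefficients. We often omit the variable $\lambda$.

### 2.1. Formats

It is convenient to record numbers of coefficients rather than degrees.

**Definition 2.1.** A *format* is a finite list $\mathbf f=((x_j,y_j))_{j\in J}$ of pairs of positive integers, called its *terms*. It defines the set
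$$\mathcal F^{m\times n}(\mathbf f):=\left\{LR\;:\;\begin{array}{l}L\in\mathbb F[\lambda]^{m\times |J|},\ R\in\mathbb F[\lambda]^{|J|\times n},\\ \deg L_{*j}<x_j,\ \deg R_{j*}<y_j\ \text{ for } j\in J\end{array}\right\}.$$
We put $x(\mathbf f):=\sum_j x_j$ and $y(\mathbf f):=\sum_j y_j$. The *length* of $\mathbf f$ is $|\mathbf f|:=x(\mathbf f)+y(\mathbf f)$. The format is *tight* if $x_j+y_j=D$ for all $j$. It *contains* a matrix, or a set of matrices, if $\mathcal F^{m\times n}(\mathbf f)$ does.

A format has $m\,x(\mathbf f)+n\,y(\mathbf f)$ scalar parameters, which is $n|\mathbf f|$ when $m=n$. The tight formats with $r$ terms are
$$\mathbf e(\rho):=\big((d+1-\rho_i,\ \rho_i+1)\big)_{i=1}^r,\qquad \rho\in\{0,\dots,d\}^r,$$
and they all have length $rD$. Define
$$\Lambda_k:=(1,\lambda,\dots,\lambda^{k-1})^T,\qquad H(\mathbf f):=\bigoplus_{j\in J}\Lambda_{x_j}\Lambda_{y_j}^T .$$
Expanding the columns of $L$ and the rows of $R$ in powers of $\lambda$ shows that $\mathcal F^{m\times n}(\mathbf f)$ consists of the matrices $S\,H(\mathbf f)\,T$ with $S$ and $T$ constant. We write $\mathbf e\preceq\mathbf f$ if $H(\mathbf e)=S\,H(\mathbf f)\,T$ for some constant $S$ and $T$. The next lemma is then immediate.

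**Lemma 2.2.** *If $\mathbf e\preceq\mathbf f$, then $\mathcal F^{m\times n}(\mathbf e)\subseteq\mathcal F^{m\times n}(\mathbf f)$ for all $m,n$. Conversely, let $m\ge x(\mathbf e)$ and $n\ge y(\mathbf e)$. Then $H(\mathbf e)$, padded with zeros, belongs to $\mathcal F^{m\times n}(\mathbf e)$, and if it belongs to $\mathcal F^{m\times n}(\mathbf f)$, then $\mathbf e\preceq\mathbf f$.*

The size condition holds for every $\mathbf e(\rho)$ when $m,n\ge r(d+1)$.

**Definition 2.3.** A *test function* is a map $\phi:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each variable and satisfies $\phi(tx,ty)=t\phi(x,y)$ for $t\ge0$. We put $\phi(\mathbf f):=\sum_{j\in J}\phi(x_j,y_j)$.

A test function need not be convex or concave.

### 2.2. Minimal bases and generic factorizations

A minimal basis of a subspace of $\mathbb C(\lambda)^n$ is a polynomial basis with the least possible sum of degrees. Its degrees depend only on the subspace and are called the minimal indices.

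**Theorem 2.4** ([6, Main Theorem]). *Let $R\in\mathbb C[\lambda]^{s\times n}$ have rank $s$ and row degrees $\rho_1,\dots,\rho_s$. The following are equivalent.*

1. *The rows of $R$ are a minimal basis of their span.*
2. *$R(\lambda_0)$ has rank $s$ for all $\lambda_0\in\mathbb C$, and the leading coefficient vectors of the rows are linearly independent.*
3. *The maximal minors of $R$ are coprime and their largest degree is $\sum_i\rho_i$.*
4. *If $u$ is a rational row vector and $uR$ is polynomial, then $u$ is polynomial and $\deg(uR)=\max_i(\deg u_i+\rho_i)$.*

In addition, the $i$th largest degree in any polynomial basis is at least the $i$th largest minimal index [9, Theorem 4.2].

For $0\le a\le rd$ and $\mathbb F=\mathbb C$, let $\mathcal C_a:=\mathcal F^{m\times n}(\mathbf e(\rho))$, where the entries of $\rho$ add up to $a$ and differ by at most one. This is the set $\mathcal C^{m\times n}_{d,r,a}$ of [5].

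**Theorem 2.5** ([5, Theorems 4.1, 4.13 and 4.17]). *Let $r<\min\{m,n\}$.*

(i) *$\mathbb F[\lambda]^{m\times n}_{d,r}$ is the union of the sets $\mathcal F^{m\times n}(\mathbf e(\rho))$ with $\rho\in\{0,\dots,d\}^r$.*

(ii) *Equality (1) holds.*

(iii) *$\overline{\mathcal C_a}$ is the closure of the set of products $LR$ of inner dimension $r$ with $\deg L_{*i}+\deg R_{i*}=d$ for all $i$ and $\sum_i\deg R_{i*}=a$.*

## 3. Inclusions between formats

In this section the field is arbitrary. The terms of $\mathbf e$ and $\mathbf f$ are indexed by disjoint sets $I$ and $J$, respectively. All our lower bounds come from the following lemma.

**Lemma 3.1.** *Let $\mathbf e\preceq\mathbf f$, and fix a total order on $I\cup J$. Then there are partitions $I=I'\sqcup I''$ and $J=J'\sqcup J''$ such that, for every $t\in I\cup J$,*
$$\sum_{i\in I',\ i\le t}y_i\le\sum_{j\in J',\ j\le t}y_j,\qquad \sum_{i\in I'',\ i\ge t}x_i\le\sum_{j\in J'',\ j\ge t}x_j. \tag{2}$$

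*Proof.* Let $H(\mathbf e)=S\,H(\mathbf f)\,T$, and consider the graphs
$$U:=\{(p,S^Tp):p\in\mathbb F^{x(\mathbf e)}\}\subseteq\bigoplus_{b\in I\cup J}\mathbb F^{x_b},\qquad V:=\{(q,Tq):q\in\mathbb F^{y(\mathbf e)}\}\subseteq\bigoplus_{b\in I\cup J}\mathbb F^{y_b}.$$
Regard the components $u_b$ and $v_b$ of $u\in U$ and $v\in V$ as polynomials of degrees less than $x_b$ and $y_b$. The identity $p^TH(\mathbf e)q=(S^Tp)^TH(\mathbf f)(Tq)$ becomes
$$\sum_{i\in I}u_iv_i=\sum_{j\in J}u_jv_j\qquad(u\in U,\ v\in V). \tag{3}$$
For $b\in I\cup J$, define the vector spaces
$$U_b:=\{u_b: u\in U,\ u_c=0\text{ for all }c>b\},\qquad V_b:=\{v_b: v\in V,\ v_c=0\text{ for all }c<b\}.$$
For $u$ and $v$ as in these definitions, (3) reduces to $u_bv_b=0$. Since $\mathbb F[\lambda]$ has no zero divisors, $U_b=0$ or $V_b=0$ for each $b$.

The projection of $V$ onto the components $b\le t$ has dimension $\sum_{b\le t}\dim V_b$. The components indexed by $I$ can be prescribed freely, because $V$ is a graph. The same holds for $U$ in the reverse order. Therefore,
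$$\sum_{i\in I,\ i\le t}y_i\le\sum_{b\le t}\dim V_b,\qquad \sum_{i\in I,\ i\ge t}x_i\le\sum_{b\ge t}\dim U_b. \tag{4}$$
Take $I':=\{i\in I:V_i=0\}$ and $J':=\{j\in J:V_j\ne0\}$. Then $V_b=0$ on $I'\cup J''$ and $U_b=0$ on $I''\cup J'$. Bounding the other dimensions in (4) by $y_b$ and $x_b$, and cancelling, gives (2). ∎

**Theorem 3.2.** *For arbitrary formats, $\mathbf e\preceq\mathbf f$ implies $\phi(\mathbf e)\le\phi(\mathbf f)$ for every test function $\phi$.*

*Proof.* Apply Lemma 3.1 with an order along which $y_b/x_b$ is nondecreasing. The nonnegative numbers $\phi(x_b,y_b)/y_b=\phi(x_b/y_b,1)$ are then nonincreasing. So, summation by parts turns the first family of inequalities in (2) into
$$\sum_{i\in I'}\phi(x_i,y_i)\le\sum_{j\in J'}\phi(x_j,y_j).$$
The numbers $\phi(x_b,y_b)/x_b=\phi(1,y_b/x_b)$ are nondecreasing, so the second family gives the same inequality for $I''$ and $J''$. Add the two inequalities. ∎

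For tight formats, Lemma 3.1 has a converse. We first treat the one-sided case, in which the hypothesis is the weighted dominance condition mentioned in the introduction.

**Lemma 3.3.** *Let $\mathbf e$ and $\mathbf f$ be tight, and suppose that $\sum_{i\in I,\,y_i\le t}y_i\le\sum_{j\in J,\,y_j\le t}y_j$ for all $t$. Then $\mathbf e\preceq\mathbf f$.*

*Proof.* Let $\mathcal P_k$ be the space of polynomials of degree less than $k$. It suffices to find a polynomial matrix $Z=(z_{ij})$, with $\deg z_{ij}\le y_i-y_j$, that maps $\bigoplus_j\mathcal P_{y_j}$ onto $\bigoplus_i\mathcal P_{y_i}$. Indeed, if $LR$ has format $\mathbf e$, then $R=Z\widetilde R$ with $\deg\widetilde R_{j*}<y_j$. Since $x_i+y_i-y_j=x_j$, the product $(LZ)\widetilde R$ has format $\mathbf f$.

Sort both formats by nondecreasing $y$. Starting at $0$, lay out consecutive integer intervals $E_i=[\alpha_i,\alpha_i+y_i)$. Starting again at $0$, lay out consecutive intervals $F_j=[\beta_j,\beta_j+y_j)$. The hypothesis with $t=y_i$ shows that $E_i$ is covered by intervals $F_j$ with $y_j\le y_i$. In particular, each $F_j$ meets at most two of the $E_i$. If $E_i\cap F_j=\emptyset$, put $z_{ij}:=0$. Otherwise, put $z_{ij}:=\lambda^k$, where $k$ is the point of $[0,y_i-y_j]$ nearest to $\beta_j-\alpha_i$.

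Identify the point $\alpha_i+l\in E_i$ with the monomial $\lambda^l$ in the $i$th summand. Call this monomial *late* if the interval $F_j$ containing it extends beyond the right end of $E_i$, and *early* otherwise.

We show by induction on $i$ that the early monomials lie in the image of $Z$. If $F_j\subseteq E_i$, the monomials of $\mathcal P_{y_j}$ are mapped to those at the points of $F_j$. In the remaining case, $F_j$ has $u\ge1$ points in $E_{i-1}$ and $y_j-u\ge1$ points in $E_i$. Then $\lambda^l\in\mathcal P_{y_j}$ is mapped to $\lambda^{y_{i-1}-y_j+l}$ in summand $i-1$ plus $\lambda^l$ in summand $i$. For $l<y_j-u$, the first of these monomials is early. So, the second lies in the image, which accounts for all of $F_j\cap E_i$.

We now show by descending induction on $i$ that the whole $i$th summand lies in the image. Suppose that $F_j$ meets $E_i$ and extends beyond its right end. Modulo the later summands, $\mathcal P_{y_j}$ is mapped onto the span of the $y_j$ highest monomials of summand $i$. These include all its late monomials. ∎

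**Theorem 3.4.** *Two tight formats satisfy $\mathbf e\preceq\mathbf f$ if and only if there are partitions $I=I'\sqcup I''$ and $J=J'\sqcup J''$ such that, for $t=1,\dots,d+1$,*
$$\sum_{i\in I',\ y_i\le t}y_i\le\sum_{j\in J',\ y_j\le t}y_j,\qquad \sum_{i\in I'',\ x_i\le t}x_i\le\sum_{j\in J'',\ x_j\le t}x_j. \tag{5}$$

*Proof.* Necessity. Apply Lemma 3.1 with the terms sorted by nondecreasing $y_b$, that is, by nonincreasing $x_b$.

Sufficiency. Apply Lemma 3.3 to $I'$ and $J'$, apply its transpose to $I''$ and $J''$, and take the direct sum. ∎

**Example 3.5.** Let $d=r=2$ and
$$P=H\big(((3,1),(1,3))\big)=\begin{bmatrix}1&0&0&0\\ \lambda&0&0&0\\ \lambda^2&0&0&0\\ 0&1&\lambda&\lambda^2\end{bmatrix}.$$
Over $\mathbb C$, Theorem 2.5-(iii) shows that $P$ is a limit of products of two pencils with inner dimension $2$. Now let all the terms of $\mathbf f$ equal $(2,2)$. Condition (5) with $t=1$ puts $(1,3)$ in $I'$ and $(3,1)$ in $I''$. With $t=3$, it requires $|J'|,|J''|\ge2$. So, the least inner dimension of a factorization of $P$ into two pencils is $4$. ∎

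We next show that the inequalities in Theorem 3.2 are sufficient for tight formats, up to $O(\kappa)$ additional terms. This remains true when the multiplicities are fractional. Put $\tau_k:=(D-k,k)$ for $0\le k\le D$.

**Theorem 3.6.** *Let $w_1,\dots,w_{D-1}\ge0$ be real numbers. There is a tight format $\mathbf f$ with the following properties.*

(i) *It has at most $\sum_kw_k+3\kappa$ terms, and $(x(\mathbf f),y(\mathbf f))\le\sum_kw_k\tau_k+(4\kappa D,4\kappa D)$ entrywise.*

(ii) *If $\mathbf e$ is tight and $\phi(\mathbf e)\le\sum_kw_k\phi(\tau_k)$ for all test functions $\phi$, then $\mathbf e\preceq\mathbf f$.*

*Proof.* We use the following rounding twice. Given nonnegative real numbers $c_1,\dots,c_N$, put
$$\tilde c_b:=\lfloor c_1+\dots+c_b\rfloor-\lfloor c_1+\dots+c_{b-1}\rfloor .$$
These are nonnegative integers, and $\tilde c_b\le1$ if $c_b\le1$. The sums of $c_b$ and of $\tilde c_b$ over any set of consecutive indices differ by less than one. Hence, for every monotone sequence of positive integers $n_b$ and every integer $t\ge1$,
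$$\Big|\sum_{n_b\le t}(\tilde c_b-c_b)\,n_b\Big|=\Big|\sum_{h=1}^t\ \sum_{h\le n_b\le t}(\tilde c_b-c_b)\Big|<t. \tag{6}$$

Let $\mathbf g:=(\tau_1,\tau_2,\tau_4,\dots,\tau_{2^{\kappa-1}})$. For $1\le t\le D-1$, the second coordinates of $\mathbf g$ that do not exceed $t$ add up to at least $t$. Let $\mathbf g^T$ be obtained by exchanging the two coordinates. Let $\mathbf f_0$ consist of $\tilde w_k$ copies of each $\tau_k$ together with $\mathbf g$. Finally, let $\mathbf f$ consist of $\mathbf f_0$, a second copy of $\mathbf g$, and $\mathbf g^T$. Item (i) follows from the construction and (6).

Proof of item (ii). Here $J$ indexes $\mathbf f_0$. By (6), $\sum_{j\in J,\,y_j\le t}y_j\ge\sum_{k\le t}kw_k$ for $t\le D-1$. Summation by parts, as in Theorem 3.2, gives
$$\phi(\mathbf f_0)\ge\sum_kw_k\phi(\tau_k)\ge\phi(\mathbf e)\quad\text{for all test functions }\phi. \tag{7}$$

Put $\gamma_{ij}:=\max\{x_i/x_j,\ y_i/y_j\}$. We claim that there are $\theta_{ij}\ge0$ with
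$$\sum_j\theta_{ij}=1\quad(i\in I),\qquad \sum_i\gamma_{ij}\theta_{ij}\le1\quad(j\in J).$$
Otherwise, Farkas' lemma gives $\pi_j\ge0$ with $\sum_i\min_j\pi_j\gamma_{ij}>\sum_j\pi_j$. The test function $\phi(x,y):=\min_j\pi_j\max\{x/x_j,y/y_j\}$ then satisfies $\phi(\mathbf e)>\sum_j\pi_j\ge\phi(\mathbf f_0)$, contrary to (7).

By tightness, $\gamma_{ij}=y_i/y_j$ if $y_j\le y_i$, and $\gamma_{ij}=x_i/x_j$ otherwise. Define numbers in $[0,1]$ by
$$c_i:=\sum_{j:\ y_j>y_i}\theta_{ij}\quad(i\in I),\qquad c_j:=\sum_{i:\ y_i\ge y_j}\gamma_{ij}\theta_{ij}\quad(j\in J).$$
For every $t$ we have
$$\sum_{i\in I,\ y_i\le t}(1-c_i)y_i=\sum_{i,j:\ y_j\le y_i\le t}\theta_{ij}y_i\le\sum_{j\in J,\ y_j\le t}c_jy_j,$$
$$\sum_{i\in I,\ x_i\le t}c_ix_i=\sum_{i,j:\ x_j<x_i\le t}\theta_{ij}x_i\le\sum_{j\in J,\ x_j\le t}(1-c_j)x_j .$$
Sort $I\cup J$ by $y_b$ and round the $c_b$ as a single sequence. Put $I':=\{i:\tilde c_i=0\}$ and $J':=\{j:\tilde c_j=1\}$. By (6), each inequality in (5) fails by less than $t$, if at all. Adding $\mathbf g$ to $J'$ and $\mathbf g^T$ to $J''$ makes all of them hold, and Theorem 3.4 applies. ∎

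## 4. Shortest formats containing the classes $\overline{\mathcal C_a}$ and related results

In this section $\mathbb F=\mathbb C$ and $r<\min\{m,n\}$. For $0\le a\le rd$, put
$$A:=r(d+1)-a,\qquad B:=r+a .$$
Then $x(\mathbf e(\rho))=A$ and $y(\mathbf e(\rho))=B$ whenever $\sum_i\rho_i=a$. We need a description of $\overline{\mathcal C_a}$ that includes its degenerate elements.

**Lemma 4.1.** *$\overline{\mathcal C_a}$ is the union of the sets $\mathcal F^{m\times n}(\mathbf e(\rho))$ with $\rho\in\{0,\dots,d\}^r$ and $\sum_i\rho_i=a$.*

*Proof.* The union lies in $\overline{\mathcal C_a}$ by Theorem 2.5-(iii), since the factors that attain their degree bounds are dense. Conversely, let $0\ne P\in\overline{\mathcal C_a}$ and define
$$\Sigma_s:=\Big\{\textstyle\sum_i\rho_i\;:\;\rho\in\{0,\dots,d\}^s,\ P\in\mathcal F^{m\times n}(\mathbf e(\rho))\Big\}.$$
The following two steps prove that $a\in\Sigma_r$.

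*Step 1: $\Sigma_r$ has an element $\le a$ and an element $\ge a$.* Write $P=\lim_k L_kR_k$, with factors in the format of $\mathcal C_a$ and $\operatorname{rank}R_k=r$. The exterior product of the rows of $R_k$ is a nonzero polynomial vector of degree at most $a$. After normalization, a subsequence of these products converges to some $\omega\ne0$. The Plücker relations and the equations $P_{i*}\wedge\omega=0$ hold by continuity. Thus $\omega$ represents an $r$-dimensional rational subspace containing the rows of $P$.

Let $R$ be a minimal basis of this subspace, with row degrees $\rho_i$. By item 3 of Theorem 2.4, $\omega$ is a polynomial multiple of the exterior product of the rows of $R$, and so $\sum_i\rho_i\le a$. By item 4, $P=LR$ with $L$ polynomial and $\deg L_{*i}\le d-\rho_i$. If $\rho_i>d$, then $L_{*i}=0$, and we replace $R_{i*}$ by $0$ and $\rho_i$ by $d$. This gives an element $\le a$. Applying the argument to $P^T$ gives an element $\ge a$.

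*Step 2: each $\Sigma_s$ consists of consecutive integers.* Let $P=LR$ have format $\mathbf e(\rho)$ with $s$ terms, and put $p_j:=d-\rho_j$. Let $L_\infty$ be the matrix whose $j$th column is the coefficient of $\lambda^{p_j}$ in $L_{*j}$. Suppose that a vector $c\neq0$ lies in the kernel of $L(\lambda_0)$ for some $\lambda_0\in\mathbb C$, or in the kernel of $L_\infty$. Among the indices with $c_j\ne0$, choose one with $p_j$ maximal, and scale so that $c_j=1$. In the case of $L_\infty$, replace each nonzero $c_i$ by $c_i\lambda^{p_j-p_i}$.

Now replace $L_{*j}$ by $Lc$, and $R_{i*}$ by $R_{i*}-c_iR_{j*}$ for $i\ne j$. This preserves the product and the format. The new column is divisible by $\lambda-\lambda_0$ in the first case, and has degree less than $p_j$ in the second. Unless it is zero, we can raise $\rho_j$ by one, after moving the factor $\lambda-\lambda_0$ to $R_{j*}$ in the first case.

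Repeat this operation. It preserves the rank of $L$ and visits consecutive elements of $\Sigma_s$. It stops either at a zero column or, by item 2 of Theorem 2.4, at a minimal basis $L$ with column degrees $p_j$.

If $s=\operatorname{rank}P$, the process stops at a minimal basis of the column space of $P$. The final value of $\sum_j\rho_j$ is then independent of the starting point, so $\Sigma_s$ is an interval. If $s>\operatorname{rank}P$, one of $L$ and $R^T$ has rank less than $s$, and the process applied to that factor stops at a zero column. So, every element of $\Sigma_s$ is joined, through consecutive elements of $\Sigma_s$, to the subset $\Sigma_{s-1}+\{0,\dots,d\}$. This subset is an interval by induction. ∎

The lower bound uses two matrices of the class, one with degrees as balanced as possible and one with degrees as unbalanced as possible.

**Theorem 4.2.** *Let $m,n\ge r(d+1)$, and let $\mathbf f$ be any format containing $\overline{\mathcal C_a}$.*

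(i) *If $a=r\lfloor d/2\rfloor$, then $|\mathbf f|\ge r(d+2)+(r-1)\lfloor d/2\rfloor$.*

(ii) *For every $a$,*
$$\frac{x(\mathbf f)}{A}+\frac{y(\mathbf f)}{B}\ \ge\ 3-\frac{2r+d}{\min\{A,B\}}.$$

*Proof.* Choose two lists in $\{0,\dots,d\}^r$ with sum $a$. The entries of the first differ by at most one, and the second has at most one entry outside $\{0,d\}$. Let $\mathbf e_1$ and $\mathbf e_2$ be the corresponding formats. By Lemmas 4.1 and 2.2, $\mathbf e_1\preceq\mathbf f$ and $\mathbf e_2\preceq\mathbf f$.

Proof of item (i). Take $\phi_1:=\min\{x,y\}$ and $\phi_2:=\max\{x,y\}$. Theorem 3.2 gives
$$\begin{aligned}|\mathbf f|=\phi_1(\mathbf f)+\phi_2(\mathbf f)&\ge\phi_1(\mathbf e_1)+\phi_2(\mathbf e_2)\\&\ge r(\lfloor d/2\rfloor+1)+(r-1)(d+1)+\lceil d/2\rceil+1\\&=rD+(r-1)\lfloor d/2\rfloor .\end{aligned} \tag{8}$$

Proof of item (ii). Take $\phi_1:=\min\{x/A,y/B\}$, $\phi_2:=\max\{x/A,y/B\}$ and $\mu:=\min\{A,B\}$. Every term of $\mathbf e_1$ is at least $(A/r-1,B/r-1)$, so $\phi_1(\mathbf e_1)\ge1-r/\mu$. At least $r-1$ terms of $\mathbf e_2$ have a coordinate equal to $1$, so
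$$\phi_2(\mathbf e_2)=2-\phi_1(\mathbf e_2)\ge2-(r+d)/\mu .$$
Adding these bounds as in (8) finishes the proof. ∎

It is less evident that these two matrices account for essentially the whole cost. The reason is the following inequality.

**Lemma 4.3.** *Let $(x_i,y_i)$ be finitely many pairs of positive numbers with sum $(A,B)$. Then every test function satisfies*
$$\sum_i\phi(x_i,y_i)\ \le\ \mathcal M[\phi]:=\frac12\,\phi(A,B)+2\int_0^1\phi\big((1-z)A,\ zB\big)\,dz .$$

*Proof.* After rescaling the two variables, we may assume that $A=B=1/2$. Put $\psi(z):=\phi(1-z,z)$, $\pi_i:=x_i+y_i$ and $z_i:=y_i/\pi_i$. The claim becomes
$$\sum_i\pi_i\psi(z_i)\le\frac12\psi(1/2)+\int_0^1\psi(z)\,dz, \tag{9}$$
for a finitely supported probability distribution on $(0,1)$ with mean $1/2$. Such a distribution is a convex combination of distributions with the same mean supported on at most two points. So, it suffices to consider those.

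Let $T_u(z):=\min\{z/u,\ (1-z)/(1-u)\}$, whose integral over $[0,1]$ is $1/2$. Monotonicity and homogeneity of $\phi$ give $\psi\ge\psi(u)T_u$ for $0<u<1$. With $u=1/2$, this proves (9) for a single point. It also shows that $\psi$ is either identically zero or positive on $(0,1)$, and we assume the latter.

Consider two points $u<1/2<v$. The function $\psi(u)T_u-\psi(v)T_v$ is nonnegative at $u$ and nonpositive at $v$, so it vanishes at some $\xi\in[u,v]$. By symmetry, assume that $\xi\le1/2$. Scale $\psi$ so that $\psi(u)T_u(\xi)=\psi(v)T_v(\xi)=1$. Then
$$\psi(u)=\frac{1-u}{1-\xi},\qquad\psi(v)=\frac v\xi,\qquad\min\{\psi(u)T_u,\ \psi(v)T_v\}\le T_\xi .$$
Since $\psi$ dominates the maximum of $\psi(u)T_u$ and $\psi(v)T_v$, we get
$$\int_0^1\psi(z)\,dz\ge\frac{\psi(u)+\psi(v)-1}{2},\qquad\psi(1/2)\ge\frac1{2\xi}.$$
Put $h:=\xi-u$, $c:=1/2-\xi$ and $b:=v-1/2$. The mass at $u$ is $b/(b+c+h)$. Therefore, the left-hand side of (9) equals the first expression below, and the right-hand side is at least the second:
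$$\frac1{2\xi}+\frac{bh}{(b+c+h)\,\xi(1-\xi)},\qquad\qquad\frac1{2\xi}+\frac{\xi h+(1-\xi)b}{2\xi(1-\xi)}.$$
Finally, using $h\le\xi\le1/2$ and $\xi+c=1/2$,
$$(b+c+h)\big(\xi h+(1-\xi)b\big)\ge bh+(1-\xi)b^2+\xi h^2+c\,\xi h\ge bh+\frac{b^2+h^2}2\ge2bh .$$
This proves (9). ∎

We now replace $\mathcal M$ by weights on the tight terms.

**Lemma 4.4.** *For each $a$ there are $w_1,\dots,w_{D-1}\ge0$ such that*
$$\sum_{k=1}^{D-1}w_k\le\Big(\frac32-\frac1D\Big)r,\qquad\sum_{k=1}^{D-1}w_k\tau_k\le\frac32(A,B),$$
*and $\phi(\mathbf e(\rho))\le\sum_{k=1}^{D-1}w_k\phi(\tau_k)$ for every test function $\phi$ and every $\rho\in\{0,\dots,d\}^r$ with sum $a$.*

*Proof.* Every point of $[0,\infty)^2$ is a nonnegative combination of two consecutive vectors among $\tau_0,\dots,\tau_D$. Write this combination as $(x,y)=\sum_{k=0}^Dh_k(x,y)\tau_k$, and put $w_k:=\mathcal M[h_k]$ for $0\le k\le D$. Since $\mathcal M[g]=\frac32g(A,B)$ for every linear function $g$,
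$$\sum_{k=0}^Dw_k\tau_k=\frac32(A,B),\qquad\sum_{k=0}^Dw_k=\frac32r .$$
We have $h_0(x,y)=\max\{0,\ x-(D-1)y\}/D$, and symmetrically for $h_D$. Keeping only the integral in $\mathcal M$, and then using the Cauchy–Schwarz inequality, we obtain
$$w_0+w_D\ge\frac1D\left(\frac{A^2}{A+(D-1)B}+\frac{B^2}{B+(D-1)A}\right)\ge\frac{A+B}{D^2}=\frac rD .$$
This proves the two displayed bounds in the statement.

Given $\phi$, consider the test function
$$\phi_0(x,y):=\max_{1\le k\le D-1}\ \phi(\tau_k)\min\Big\{\frac x{D-k},\frac yk\Big\}.$$
It satisfies $\phi_0\le\phi$, agrees with $\phi$ at $\tau_1,\dots,\tau_{D-1}$, and vanishes at $\tau_0$ and $\tau_D$. On the cone spanned by two consecutive $\tau_k$, it is a maximum of linear functions. Hence $\phi_0\le\sum_{k=1}^{D-1}\phi(\tau_k)h_k$, and Lemma 4.3 gives
$$\phi(\mathbf e(\rho))=\phi_0(\mathbf e(\rho))\le\mathcal M[\phi_0]\le\sum_{k=1}^{D-1}w_k\phi(\tau_k).\qquad∎$$

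**Theorem 4.5.** *For each $a=0,\dots,rd$, there is a tight format $\mathbf f$ that contains $\overline{\mathcal C_a}$ for all $m,n>r$ and satisfies*

(i) $|\mathbf f|\le r(d+2)+rd/2+3\kappa(d+2)$;

(ii) $x(\mathbf f)\le\frac32A+4\kappa D$ *and* $y(\mathbf f)\le\frac32B+4\kappa D$.

*Proof.* Apply Theorem 3.6 to the weights of Lemma 4.4. The resulting format satisfies $\mathbf e(\rho)\preceq\mathbf f$ whenever $\sum_i\rho_i=a$, so it contains $\overline{\mathcal C_a}$ by Lemmas 2.2 and 4.1. The bounds follow from Theorem 3.6-(i), since $(\frac32-\frac1D)rD=rD+rd/2$. ∎

The first items of Theorems 4.2 and 4.5 give the optimal constant.

**Corollary 4.6.** *For $m,n\ge r(d+1)$, put*
$$\Gamma(d,r):=\max_{0\le a\le rd}\ \min\Big\{\frac{|\mathbf f|}{r(d+2)}\;:\;\overline{\mathcal C_a}\subseteq\mathcal F^{m\times n}(\mathbf f)\Big\}.$$
*For every even $d$,*
$$\lim_{r\to\infty}\Gamma(d,r)=\frac32-\frac1{d+2}.$$
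*Regardless of the parity of $d$, $\Gamma(d,r)\to3/2$ when $d\to\infty$ and $r/\log d\to\infty$.*

The second items show that $3/2$ is not special to the middle class. Suppose that $m,n\ge r(d+1)$, $d\to\infty$ and $r/\log d\to\infty$, and that $a/(rd)$ stays in a compact subset of $(0,1)$. Then the least value of $\max\{x(\mathbf f)/A,\ y(\mathbf f)/B\}$ over the formats containing $\overline{\mathcal C_a}$ tends to $3/2$.

**Remark 4.7** (Shape of the formats, and unbounded factors). For even $d$ and $a=rd/2$, Lemma 4.4 puts weight $r/(d+2)$ on each of the $d+1$ ways of splitting the degree, and an additional weight $r/2$ on the balanced one. The resulting format has more than $r$ terms, so it also contains matrices of rank larger than $r$. In the other direction, a format that violates Theorem 4.2 misses one of the padded matrices $H(\mathbf e_1)$ and $H(\mathbf e_2)$. By compactness, products in that format can converge to the missing matrix only if their factors are unbounded.

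### 4.1. Smaller matrices and restricted formats

Theorem 4.2 uses matrices whose size grows with $d$. For a class of formats that includes all the tight ones, a size proportional to $r$ is enough.

**Proposition 4.8.** *Let $k\ge1$ be an integer, $m,n\ge(k+1)r$ and $a=r\lfloor d/2\rfloor$. If $\mathbf f$ contains $\overline{\mathcal C_a}$ and $x_j+y_j\ge D$ for all its terms, then*
$$|\mathbf f|\ge r(d+2)+\frac k{k+2}\,(r-1)\lfloor d/2\rfloor .$$

*Proof.* Put $g:=\lceil d/k\rceil-1$, and let the superscript $+$ denote the addition of $(g,g)$ to every term of a format. For $x\le d+1$, let $\widetilde\Lambda_x$ be the column with entries $\lambda^{\min\{l(g+1),\,x-1\}}$, $l=0,\dots,k$. Every entry of $\Lambda_{x+g}$ occurs in $\widetilde\Lambda_x\otimes\Lambda_{g+1}$.

Let $\mathbf e$ be one of the formats $\mathbf e_1,\mathbf e_2$ in the proof of Theorem 4.2. The square matrix $P:=\bigoplus_i\widetilde\Lambda_{x_i}\widetilde\Lambda_{y_i}^T$ has order $(k+1)r$ and format $\mathbf e$. After padding, it lies in $\overline{\mathcal C_a}$, so it has a factorization in the format $\mathbf f$. Then $P\otimes\Lambda_{g+1}\Lambda_{g+1}^T$ has a factorization in the format $\mathbf f^+$. It also has $H(\mathbf e^+)$ as a submatrix, up to permutations. Hence $\mathbf e^+\preceq\mathbf f^+$.

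The computation in (8) now gives $|\mathbf f^+|\ge r(D+2g)+(r-1)\lfloor d/2\rfloor$. Since $\mathbf f$ has at most $|\mathbf f|/D$ terms, $|\mathbf f^+|\le(1+2g/D)|\mathbf f|$. Therefore,
$$(1+2g/D)\,(|\mathbf f|-rD)\ge(r-1)\lfloor d/2\rfloor,$$
and the result follows from $g/D\le1/k$. ∎

We end this section with the two obvious ways of enlarging the format of $\mathcal C_a$.

**Proposition 4.9.** *Let $d$ and $r$ be even, $a=rd/2$ and $m,n\ge r(d+1)$. Consider the formats containing $\overline{\mathcal C_a}$.*

(i) *Among those whose terms all equal $(D/2,D/2)$, the least number $s$ of terms satisfies*
$$2r\,\frac{d+1}{d+2}\le s<2r\,\frac{d+1}{d+2}+2 .$$

(ii) *Among those with exactly $r$ terms, the least length is $2\sum_{i=1}^r\nu_i$, where $\nu_i:=1+\min\{d,\lfloor a/i\rfloor\}$. Its ratio to $r(d+2)$ tends to $1+\ln2$ as $d,r\to\infty$.*

*Proof.* Proof of item (i). Take $\rho$ with half of its entries equal to $0$ and half equal to $d$. Theorem 3.2 with $\phi=\max\{x,y\}$ gives $sD/2\ge r(d+1)$. Conversely, for any $\mathbf e(\rho)$, put $I':=\{i:y_i\ge D/2\}$. Then (5) holds with $|J'|=\lceil2|I'|(d+1)/D\rceil$ and $|J''|=\lceil2|I''|(d+1)/D\rceil$. The upper bound follows from Theorem 3.4 and Lemma 4.1.

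Proof of item (ii). Over the lists $\rho$ with sum $a$, the maximum of the $i$th largest entry is $\nu_i-1$. The matrix $H(\mathbf e(\rho))$ has rank $r$, and the minimal indices of its row space are the $\rho_i$. In a factorization with $r$ terms, the rows of the right factor are a basis of this space. So, by the property quoted after Theorem 2.4, the $i$th largest $y_j$ is at least $\nu_i$. By symmetry, the same holds for the $x_j$.

Conversely, the format $((\nu_{r+1-i},\nu_i))_{i=1}^r$ dominates termwise every $\mathbf e(\rho)$ with $\rho$ nonincreasing and of sum $a$. It therefore contains $\overline{\mathcal C_a}$, by Lemma 4.1. The limit is $2\int_0^1\min\{1,1/(2z)\}\,dz=1+\ln2$. ∎

## 5. Covering $\mathbb F[\lambda]^{m\times n}_{d,r}$ with several formats

The field is again arbitrary. Section 4 used only a minimum and a maximum for its lower bounds. Here we need test functions that oscillate. They show that a short format can contain two degree patterns only if the patterns are close.

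**Lemma 5.1.** *Let $\rho,\rho'\in\{0,\dots,d\}^r$ be nondecreasing. If $\mathbf e(\rho)\preceq\mathbf f$ and $\mathbf e(\rho')\preceq\mathbf f$, then*
$$|\mathbf f|\ge rD+\frac13\sum_{i=1}^r|\rho_i-\rho_i'| .$$

*Proof.* Put $z_i:=(\rho_i+1)/D$ and $z_i':=(\rho'_i+1)/D$. Define
$$\Delta(t):=\#\{i:z_i>t\}-\#\{i:z_i'>t\},\qquad\psi(z):=\int_{1/2}^z\operatorname{sign}\Delta(t)\,dt .$$
Since both lists are sorted,
$$\sum_i\psi(z_i)-\sum_i\psi(z_i')=\int_0^1|\Delta(t)|\,dt=\frac1D\sum_i|\rho_i-\rho'_i| .$$
The functions $G_\pm:=3/2\pm\psi$ are continuous and piecewise linear on $[0,1]$, with $G_\pm\ge1\ge|G_\pm'|$. Put $\phi_\pm(x,y):=(x+y)\,G_\pm(z)$, where $z=y/(x+y)$, and $\phi_\pm(0,0):=0$. The partial derivatives $G_\pm-zG_\pm'$ and $G_\pm+(1-z)G'_\pm$ are nonnegative, so $\phi_+$ and $\phi_-$ are test functions. By Theorem 3.2,
$$3|\mathbf f|=\phi_+(\mathbf f)+\phi_-(\mathbf f)\ge\phi_+(\mathbf e(\rho))+\phi_-(\mathbf e(\rho'))=3rD+\sum_i|\rho_i-\rho_i'| .\qquad∎$$

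Let $N(\varepsilon)$ be the least number of formats, each of length at most $(1+\varepsilon)r(d+2)$, that together contain every matrix of $\mathbb F[\lambda]^{m\times n}_{d,r}$.

**Theorem 5.2.** *Let $m,n\ge r(d+1)$. For an integer $K\ge1$, put $r':=\min\{r,K\}$ and $d':=\min\{d,K\}$. Then*

(i) $\displaystyle N\Big(\frac2{K+1}\Big)\le\binom{d'+r'}{r'}$;

(ii) $\displaystyle N\Big(\frac1{288K}\Big)\ge\binom{d'+r'}{r'}^{1/24}$.

*Proof.* Proof of item (i). By Theorem 2.5-(i), it suffices to dominate termwise each $\mathbf e(\rho)$ with $\rho$ nondecreasing. Put
$$\gamma:=\Big\lfloor\frac r{r'+1}\Big\rfloor\le\frac r{K+1},\qquad\delta:=\Big\lfloor\frac d{d'+1}\Big\rfloor\le\frac d{K+1}.$$
Mark the indices $i$ divisible by $\gamma+1$. There are at most $r'$ of them. At each marked index, record $\rho_i$ rounded down to a multiple of $\delta+1$. This takes at most $d'+1$ values, so there are at most $\binom{d'+r'}{r'}$ possible records.

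Let $\ell_i$ be the value recorded at the last marked index $\le i$, or $0$ if there is none. Let $u_i$ be the value recorded at the first marked index $\ge i$, or $d$ if there is none. Then $\ell_i\le\rho_i\le u_i+\delta$. So, the format $((d+1-\ell_i,\ u_i+\delta+1))_i$ dominates $\mathbf e(\rho)$, and it depends only on the record. Each run of unmarked indices has at most $\gamma$ elements, whence $\sum_i(u_i-\ell_i)\le\gamma d$. The length is therefore at most
$$rD+r\delta+\gamma d\le rD+\frac{2rd}{K+1}.$$

Proof of item (ii). Put $k:=\min\{r',d'\}$, $l:=\max\{r',d'\}$, $Q:=\lfloor l/k\rfloor$, $r_0:=\lfloor r/k\rfloor$ and $d_0:=\lfloor d/k\rfloor$. Then $1\le Q\le r_0d_0$, and so
$$g:=\lfloor r_0d_0/Q\rfloor\ge\frac{rd}{8k^2Q}.$$
To each word $\omega\in\{0,\dots,Q\}^k$, attach a nondecreasing list $\rho^\omega$ as follows. For $j=1,\dots,k$, its $j$th group of $r_0$ entries lies in $[(j-1)d_0,\ jd_0]$ and has sum $(j-1)r_0d_0+g\omega_j$. Its remaining entries equal $d$. If two words differ in more than $k/4$ positions, then $kQ\le K$ and $D\le3d$ give
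$$\sum_i|\rho^\omega_i-\rho_i^{\omega'}|>\frac{gk}4\ge\frac{rd}{32kQ}\ge\frac{rD}{96K}.$$
By Lemmas 2.2 and 5.1, no format of length at most $(1+\frac1{288K})rD$ contains both padded matrices $H(\mathbf e(\rho^\omega))$ and $H(\mathbf e(\rho^{\omega'}))$.

The number of words that differ from a given word in at most $k/4$ positions is
$$\sum_{i\le k/4}\binom kiQ^i\le(3Q)^{k/4}\sum_{i=0}^k\binom ki3^{-i}=\big(4\cdot3^{-3/4}\,Q^{1/4}\big)^k\le(Q+1)^{5k/6}.$$
Here we used $4\cdot3^{-3/4}<2^{5/6}$ and $Q^{1/4}\le(\frac{Q+1}2)^{1/2}\le(\frac{Q+1}2)^{5/6}$. A greedy choice therefore gives at least $(Q+1)^{k/6}$ words that differ pairwise in more than $k/4$ positions. Each of them needs its own format. Finally,
$$\binom{d'+r'}{r'}=\binom{k+l}k\le\Big(\frac{3(k+l)}k\Big)^k\le\big(3(Q+2)\big)^k\le(Q+1)^{4k},$$
which proves item (ii). ∎

**Corollary 5.3.** *There are absolute constants $c_1,c_2>0$ with the following property. If $r=d$ is large enough and $m,n\ge r(d+1)$, then the least $\varepsilon$ with $N(\varepsilon)\le rd+1$ lies between $c_1/\log d$ and $c_2/\log d$.*

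*Proof.* For $K\le d$, the binomial coefficient in Theorem 5.2 lies between $2^K$ and $4^K$. Use item (i) with $K=\lfloor\log_2d\rfloor$, and item (ii) with $K=\lfloor24\log_2(d^2+1)\rfloor+1$. ∎

## 6. Conclusions

For $m,n\ge r(d+1)$, we have measured how far the generic factorizations of [5] are from exact ones. With one format per class, the worst-case length grows by a factor that tends to $3/2-1/(d+2)$ for even $d$ and large $r$. With $rd+1$ unrestricted formats and large $r=d$, the overhead has order $1/\log d$. The lower bounds allow any inner dimension and any degree bounds on the columns and rows. They concern products of two polynomial factors, and do not apply to representations with a variable middle factor.

Some questions remain open. For odd $d$, our two bounds on the length differ by about $r/2$, in addition to the logarithmic term. We have not determined the optimal constant when $m$ and $n$ are a fixed multiple of $r$, nor optimized the constants in Theorem 5.2. It would also be useful to extend Theorem 3.4 to formats that are not tight, and to factorizations with symmetry structures.
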